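\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{Convergence of Extremum Seeking on Riemannian Manifolds\\ via Time Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Taringoo, Dower, Ne\v{s}i\'{c} and Tan for extremum seeking with geodesic dithers on Riemannian manifolds. We regard the gain of the loop and the size of the probe as independent parameters. When the probe is zero, every trajectory retraces itself and closes up after one period. A single derivative with respect to the probe then shows that, away from critical points, the cost was larger one period earlier, and the theorem follows from this inequality. No averaged system, change of state variables or remainder estimate is used. The proof also shows that the dither frequency need not be large and that the minimizer need not be an isolated critical point. It applies without change to Lie groups. Examples on $SO(3)$, $SE(3)$ and the torus close the paper.
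\end{abstract}

\noindent\textbf{Key words.} Extremum seeking, Riemannian manifolds, time reversal.

\section{Introduction}

Many optimization problems have a manifold as their search space, see \cite{abs}. When the cost can be measured but its derivatives are unavailable, a descent direction has to be found by probing. Extremum seeking does this in real time, by adding a periodic dither to the state and correlating the measured cost with the dither, see \cite{krs,tan}. For submanifolds of Euclidean spaces, a scheme based on Lie brackets was analyzed in \cite{durr}.

Taringoo, Dower, Ne\v{s}i\'{c} and Tan \cite{tdnt} introduced an intrinsic scheme in which the dither acts along geodesics. Their main result \cite[Theorem 3.5]{tdnt} states that, for suitably small amplitudes and a large frequency, trajectories starting near the minimizer eventually stay in a prescribed neighborhood of it. Their proof expands the cost along geodesics, forms the averaged system, and relates it to the closed loop through a composition of flows. Both systems are then treated as perturbations of a gradient system by means of a converse Lyapunov theorem.

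That argument can be shortened by passing to a chart and using the Euclidean theory of practical stability, see \cite{tpa,tan} and the recent account \cite{mcn}. Two comparisons still have to be proved or quoted: the closed loop with its average, and the average with an asymptotically stable gradient system. The hybrid geodesic algorithms of \cite{och} are also analyzed by averaging. More direct methods examine a Lyapunov function only at the ends of time intervals, as in \cite{aey}. In \cite{gze} the cost is estimated through a Volterra series, under power-type growth conditions. In \cite{zhu,pan} the loop is averaged over the preceding period and studied as a time-delay system. These methods weigh a descent term against remainder terms. Maps of one variable are treated without averaging theorems in \cite{kar}.

In this paper we prove the theorem of \cite{tdnt} with no remainder term to estimate. The change of the cost over one period is exactly zero if either the gain or the probe vanishes, so its sign is that of one derivative. We use this sign backward in time. A trajectory cannot reach a level of the cost for the first time if it was above that level one period earlier. The complete proof occupies Appendices \ref{A} and \ref{B}. It relies on uniqueness and smooth dependence for differential equations and, only when critical points accumulate at the minimizer, on Sard's theorem to select a level.

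The symmetry we use is classical. That odd periodic systems have periodic solutions is the simplest case of Mironenko's theory of reflecting functions \cite{mir}, which he combined with a small parameter in \cite{mir2}. The closest use in extremum seeking known to us is by Wildhagen, Michalowsky, Feiling and Ebenbauer \cite{wil}, following \cite{mic}. They apply needle variations to a self-retracing trajectory and obtain an approximate formula for one period of a scalar or coordinatewise scheme. Our first-exit argument is in the spirit of Razumikhin's method for delay equations \cite[Chapter 5]{hale}. The contribution here is to combine these ideas into a convergence proof that needs no comparison system.

Section \ref{s2} lists the standard facts we use. Section \ref{s3} describes the algorithm and states the main theorem, and Section \ref{s4} carries it over to Lie groups. Sections \ref{s5} and \ref{s6} contain examples, on which the proofs do not depend.

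\section{Preliminaries}\label{s2}

Manifolds have no boundary, and smooth means $C^\infty$. Table \ref{tab} collects the recurring notation.

\begin{table}[ht]
\centering
\caption{Notation}\label{tab}
\begin{tabular}{cl}
\hline\hline
Symbol & Description\\
\hline
$M$, $T_xM$, $TM$ & manifold, tangent space at $x$, tangent bundle\\
$J$, $dJ_x$ & cost function and its differential at $x$\\
$X_1,\dots,X_n$ & smooth local frame\\
$v$, $T$ & normalized dither and its period\\
$\alpha$, $\beta$ & gain and probe size\\
$N_r$ & local sublevel set of $J$\\
\hline
\end{tabular}
\end{table}

\subsection{Riemannian manifolds}

Let $M$ be an $n$ dimensional Riemannian manifold. A \emph{frame} on an open set $D\subset M$ is a list of smooth vector fields $X_1,\dots,X_n$ forming a basis of $T_xM$ at each $x\in D$. The coordinate fields $\partial/\partial x_i$ of a chart, used in \cite{tdnt}, are an example. A point $x$ is \emph{critical} for a smooth function $J$ if $dJ_x=0$. A real number is a \emph{regular value} if it is not the value of $J$ at a critical point.

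\begin{theorem}[{\cite[Chapter 9]{lee}}]\label{ode}
Let a vector field on $D$ depend smoothly on the state, on time $\tau\in\R$ and on a parameter $\theta\in\R^k$. For each $(s,p,\theta)$ there is a unique maximal solution with $x(s)=p$. The map $(\tau,s,p,\theta)\mapsto x(\tau)$ has an open domain and is smooth. A maximal solution that stays in a compact subset of $D$ for $\tau\ge s$ is defined for all $\tau\ge s$.
\end{theorem}

\begin{theorem}[{Sard, see \cite[Chapter 6]{lee}}]\label{sard}
Almost every real number is a regular value of a given smooth function $J:M\to\R$.
\end{theorem}

\subsection{Geodesic curves}

For $w\in T_xM$, the curve $\beta\mapsto\exp_x(\beta w)$ is the geodesic leaving $x$ with velocity $w$. If $M$ is compact, $\exp$ is a smooth map on all of $TM$, see \cite[Chapters 5 and 6]{lee2}. Besides smoothness we need only
\begin{equation}\label{ret}
\exp_x(0)=x,\qquad \frac{d}{d\beta}\Big|_{\beta=0}\exp_x(\beta w)=w .
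\end{equation}

\section{Extremum seeking on Riemannian manifolds}\label{s3}

Let $M$ be compact, let $J:M\to\R$ be the cost, and let $X_1,\dots,X_n$ be a frame on an open neighborhood $D$ of a point $x^*$. The \emph{geodesic extremum seeking system} of \cite{tdnt}, with amplitudes $a_i>0$ and frequencies $\omega_i>0$, is
\begin{equation}\label{es}
\dot x=-\sum_{i=1}^n a_i\sin(\omega_it)\,
J\Big(\exp_x\sum_{j=1}^n a_j\sin(\omega_jt)X_j(x)\Big)X_i(x).
\end{equation}

\begin{assumption}\label{as}
The cost $J$ is smooth, $J(x^*)=0$, and $J>0$ on $B\setminus\{x^*\}$ for a compact neighborhood $B\subset D$ of $x^*$. The frequencies are $\omega_i=\omega\bar\omega_i$, where $\omega>0$ and $\bar\omega_1,\dots,\bar\omega_n$ are fixed distinct positive rationals.
\end{assumption}

This is implied by \cite[Assumption 1]{tdnt}, which also requires that the local minimizer be unique, that $2\bar\omega_i\ne\bar\omega_j$, and that $\bar\omega_i\ne\bar\omega_j+\bar\omega_k$ for distinct indices. We write
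\[
N_r\doteq\{x\in B: J(x)\le r\},\qquad m\doteq\inf_{\partial B}J\in(0,\infty].
\]
Each $N_r$ with $r>0$ is a compact neighborhood of $x^*$.

Put $a\doteq\max_i a_i$, $\bar a_i\doteq a_i/a$ and $\tau\doteq\omega t$, and let $T>0$ be a common period of the functions $\sin(\bar\omega_i\tau)$. The normalized dither
\begin{equation}\label{v}
v(x,\tau)\doteq\sum_{i=1}^n\bar a_i\sin(\bar\omega_i\tau)X_i(x)
\end{equation}
is odd and $T$-periodic in $\tau$. System \eqref{es} is the member $\alpha=a/\omega$, $\beta=a$ of the family
\begin{equation}\label{fam}
\frac{dx}{d\tau}=-\alpha\,J\big(\exp_x(\beta v(x,\tau))\big)\,v(x,\tau),\qquad \alpha,\beta\in\R .
\end{equation}
We call $\alpha$ the \emph{gain} and $\beta$ the \emph{probe size}. The next lemma compares the present cost with the cost one period earlier.

\begin{lemma}\label{lem}
Let Assumption \ref{as} hold, let $\lambda\in(0,1]$, and let $S\subset D$ be a compact set containing no critical point of $J$. Then there exist $\epsilon,\mu>0$ with the following property. For all $\alpha,\beta\in(0,\epsilon]$, $\bar a\in[\lambda,1]^n$ and $s\in\R$, every maximal solution of \eqref{fam} with $x(s)\in S$ is defined at $s-T$ and satisfies
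\begin{equation}\label{back}
J(x(s-T))\ge J(x(s))+\mu\alpha\beta .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{A}.
\end{proof}

This inequality yields the main theorem.

\begin{theorem}\label{main}
Consider system \eqref{es} on a compact Riemannian manifold under Assumption \ref{as}, and let $\lambda\in(0,1]$. For every neighborhood $U$ of $x^*$ there exist $\epsilon>0$ and a neighborhood $\hat U$ of $x^*$ such that, whenever
\begin{equation}\label{par}
0<a=\max_i a_i\le\epsilon,\qquad \min_i a_i\ge\lambda a,\qquad \omega\ge a/\epsilon,
\end{equation}
every trajectory starting in $\hat U$ at any time $t_0$ exists for all $t\ge t_0$ and lies in $U$ for all sufficiently large $t$.

If $x^*$ is the only critical point of $J$ in $B$, then one may take $\hat U=N_r$ for any $r\in(0,m)$, independently of $U$.
\end{theorem}
\begin{proof}
See Appendix \ref{B}.
\end{proof}

\begin{remark}
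Theorem 3.5 of \cite{tdnt} asserts, for each $U$, the existence of small amplitudes, a large frequency and a neighborhood $\hat U$ for which this conclusion holds. It is therefore contained in Theorem \ref{main}. The last condition in \eqref{par} holds for every $\omega\ge1$, and for any fixed $\omega>0$ once $a$ is small. Section \ref{s6} shows that the middle condition cannot simply be deleted.
\end{remark}

\begin{remark}
The argument in \cite[Appendix B]{tdnt} uses that $x^*$ is an isolated critical point. The second part of Theorem \ref{main} covers that case, after shrinking $B$. Isolation does not follow from the hypotheses, however. The smooth function $\int_0^x u\,e^{-1/u^2}\sin^2(1/u)\,du$ is positive definite and has no local minimizer but $0$, yet every point $1/(k\pi)$ is critical. The first part of Theorem \ref{main} includes such costs.
\end{remark}

\section{Extremum seeking on Lie groups}\label{s4}

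Let $(G,\star)$ be a Lie group with group exponential $\exp$. Let $E_1,\dots,E_n$ be a basis of its Lie algebra and $X_1,\dots,X_n$ the corresponding left invariant frame on $D=G$. The group version of \eqref{es} in \cite{tdnt} is
\begin{equation}\label{lie}
\dot g=-\sum_{i=1}^n a_i\sin(\omega_it)\,
J\Big(g\star\exp\sum_{j=1}^n a_j\sin(\omega_jt)E_j\Big)X_i(g).
\end{equation}
The compact and noncompact cases, which are \cite[Theorems 4.2 and 4.6]{tdnt}, can now be treated together.

\begin{theorem}\label{group}
Under Assumption \ref{as}, the conclusions of Theorem \ref{main} hold for system \eqref{lie} on any Lie group.
\end{theorem}
\begin{proof}
Appendices \ref{A} and \ref{B} use the metric and the compactness of $M$ only through a smooth map $TM\to M$ satisfying \eqref{ret}. The map $\sum_i w_iX_i(g)\mapsto g\star\exp\sum_i w_iE_i$ is such a map on $TG$.
\end{proof}

\section{Examples on $SO(3)$ and $SE(3)$}\label{s5}

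The cost used on $SE(3)$ in \cite{tdnt} is
\[
J(R,y)=3-\operatorname{tr}R+\tfrac12|y|^2=2(1-\cos\theta)+\tfrac12|y|^2,
\]
where $R$ is a rotation through the angle $\theta\in[0,\pi]$ and $y\in\R^3$. At a critical point $y=0$ and $\operatorname{tr}(RE)=0$ for all skew matrices $E$. Then $R$ is symmetric and $\theta\in\{0,\pi\}$. Hence, for $0<m<4$, the identity is the only critical point in the compact set $B=\{J\le m\}$.

By Theorem \ref{group}, $\hat U$ can be chosen to contain any given compact subset of $\{J<4\}$. This region contains the initial state simulated in \cite{tdnt}, where $\theta=\pi/4$, $y=(1,-1,2)$ and $J=5-\sqrt2$, although we do not compute a numerical value of $\epsilon$. On $SO(3)$ one omits $y$, and the region consists of all rotations other than the half turns.

\section{Example on the torus}\label{s6}

This example shows that the words ``sufficiently small'' in \cite[Theorem 3.5]{tdnt} cannot mean all small amplitudes regardless of their ratios. On the flat torus $(\R/2\pi\mathbb Z)^2$ with its coordinate frame, let $J(x)=h_1(x_1)+h_2(x_2)$. Here $h_1(u)=u^2+u^3$ and $h_2(u)=u^2$ for $|u|\le\frac12$, and both are extended smoothly to the circle with no further local minimizer. Take $\bar\omega=(1,3)$. All hypotheses of \cite{tdnt} hold.

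Let $U=(-\frac14,\frac14)^2$ and $(a_1,a_2)=(a,a^4)$ with $0<a\le\frac14$. The mean of $\sin(3\tau)\sin^3\tau$ is $-\frac18$. Thus, for fixed $x\in U$, the second component of \eqref{es} has time average
\[
\tfrac18a_2a_1^3-a_2^2x_2=a^7\big(\tfrac18-ax_2\big)\ge\tfrac1{16}a^7 .
\]
The state moves by $O(1/\omega)$ in a period $2\pi/\omega$. In each period spent in $U$, the coordinate $x_2$ therefore gains at least $\frac{2\pi}{\omega}\big(\frac1{16}a^7-O(1/\omega)\big)$, uniformly over $U$. For each such $a$ and all large $\omega$, no trajectory stays in $U$.

\section{Conclusion}

We derived the convergence of geodesic extremum seeking from one inequality between the present cost and the cost a period earlier. The inequality comes from the oddness of the dither and from the first derivative of the exponential map. For this reason one argument serves for Riemannian manifolds and for Lie groups, and it needs no large frequency.

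\appendix

\section{Proof of Lemma \ref{lem}}\label{A}

By periodicity we may assume $s\in[0,T]$. Put $p=x(s)$, so that $(p,s,\bar a)$ ranges over the compact set $Q\doteq S\times[0,T]\times[\lambda,1]^n$. For $\alpha=0$ the solution is the constant $p$. By Theorem \ref{ode}, for all small $|\alpha|$ and $|\beta|$, uniformly over $Q$, the solution exists on $[-T,T]$ and is smooth in $(\tau,p,s,\bar a,\alpha,\beta)$. Integrating the derivative of $J$ along \eqref{fam} gives
\begin{equation}\label{I}
J(x(s-T))-J(x(s))=\alpha I(\alpha,\beta),\qquad
I(\alpha,\beta)\doteq\int_{s-T}^{s}J\big(\exp_x(\beta v)\big)\,dJ_x(v)\,d\tau,
\end{equation}
where $x=x(\tau)$ and $v=v(x(\tau),\tau)$. The function $I$ is smooth in $(p,s,\bar a,\alpha,\beta)$.

\emph{Zero probe.} For $\beta=0$ the right side of \eqref{fam} is $-\alpha J(x)v(x,\tau)$, which is odd in $\tau$. Thus $x(\tau)$ and $x(-\tau)$ solve the same equation and agree at $\tau=0$, so they coincide. In particular $x(-T/2)=x(T/2)$. The solutions $x(\tau-T)$ and $x(\tau)$ on $[0,T]$ then agree at $\tau=T/2$, so they coincide too. Hence $x(s-T)=x(s)$, and \eqref{I} gives
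\begin{equation}\label{zero}
I(\alpha,0)=0\qquad\text{for }\alpha\ne0 .
\end{equation}

\emph{Zero gain.} For $\alpha=0$ we have $x\equiv p$ for every $\beta$. By \eqref{ret} and the orthogonality of sines of distinct positive frequencies,
\[
\frac{\partial I}{\partial\beta}(0,0)
=\int_{s-T}^{s}\big(dJ_p(v(p,\tau))\big)^2d\tau
=\frac T2\sum_{i=1}^n\bar a_i^2\,\big(dJ_p(X_i(p))\big)^2>0,
\]
because $dJ_p\ne0$.

By continuity and compactness there are $\epsilon,\mu>0$ such that $\partial I/\partial\beta\ge\mu$ on $Q\times[0,\epsilon]^2$. With \eqref{zero} this gives $I(\alpha,\beta)\ge\mu\beta$ for $\alpha,\beta\in(0,\epsilon]$, and \eqref{back} follows from \eqref{I}. \qed

\section{Proof of Theorem \ref{main}}\label{B}

\emph{Choice of levels.} Since $J$ is positive on the compact set $B\setminus\operatorname{int}U$, we have $N_b\subset U$ for all small $b>0$. Choose $0<r<c<m$ and $0<b\le c$ such that $N_b\subset U$ and the compact set
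\[
S\doteq\{x\in B: b\le J(x)\le c\}
\]
contains no critical point. If $x^*$ is the only critical point in $B$, any $0<r<c<m$ and any small $b$ will do. Otherwise take $b=c$ to be a small regular value (Theorem \ref{sard}) and $r=c/2$. Set $\hat U\doteq N_r$.

Take $\epsilon$ and $\mu$ from Lemma \ref{lem}. Let $C$ bound $|J(\exp_x(\beta v))\,dJ_x(v)|$ for $x\in B$, $\tau\in[0,T]$, $\beta\in[0,1]$ and $\bar a\in[\lambda,1]^n$. Decrease $\epsilon$ so that $\epsilon\le1$ and $C\epsilon T<c-r$. Under \eqref{par}, both $\alpha=a/\omega$ and $\beta=a$ lie in $(0,\epsilon]$. Let $x$ be a maximal solution of \eqref{fam} with $x(\tau_0)\in\hat U$.

\emph{The trajectory stays in $W\doteq\{x\in B:J(x)<c\}$.} As $c<m$, the set $W$ is open, and its boundary lies in $\{x\in B:J(x)=c\}\subset S$. Suppose that $x$ first leaves $W$ at time $s>\tau_0$. Then $x(s)\in S$ and $J(x(s))=c$. On $[\tau_0,s]$ the cost has risen by at least $c-r$ at a rate of at most $C\epsilon$, so $s-T>\tau_0$. Hence $x(s-T)\in W$, whereas \eqref{back} gives $J(x(s-T))>c$. This is a contradiction. So $x$ stays in $W\subset B$, and it exists for all $\tau\ge\tau_0$.

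\emph{The trajectory eventually stays in $U$.} Fix a positive integer $k$ with $k\mu\alpha\beta\ge c$. Suppose that $J(x(\tau))\ge b$ for some $\tau\ge\tau_0+kT$. Then $x(\tau)\in S$. By \eqref{back} the point $x(\tau-T)\in W$ has a larger cost, so it lies in $S$ as well. Applying \eqref{back} $k$ times in this way gives
\[
J(x(\tau-kT))\ge b+k\mu\alpha\beta>c,
\]
which contradicts $x(\tau-kT)\in W$. Therefore $x(\tau)\in N_b\subset U$ for all $\tau\ge\tau_0+kT$. \qed

\end{document}
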